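# How Your HiPPO Forgets: The Memory Measures of Normal Plus Low-Rank State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The S4 sequence model rests on two properties of its state matrix. The matrix defines an orthogonal projection of the input history with respect to a measure, and it is normal plus low-rank (NPLR), which makes it fast. These properties are known to coincide in a few examples. We determine all nonincreasing measures for which they can coincide. Complete orthogonal state space models with a rank-$r$ correction exist exactly when the measure is an exponential times a step function with at most $r$ steps. If well-conditioned changes of coordinates are allowed, bounded rank is possible exactly when the measure is comparable to an exponential. If orthogonality is dropped, and the state need only preserve the weighted norm of the history up to constants, the possible measures are rectangular windows and mixtures of exponentials, up to bounded factors. In particular, no NPLR models of bounded rank have a Gaussian or triangular memory. We also give new HiPPO matrices that follow a power law up to lag $L$ with asymptotically optimal rank $\Theta(\log L)$.

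## 1 Introduction

The Structured State Space model (S4) [2] compresses the history of a signal into the state of a linear system $x'=Ax+Bu$. Gu, Johnson, Timalsina, Rudra and Ré [1] explained this compression through *time-invariant orthogonal state space models* (TOSSMs). The state of a TOSSM lists the coefficients of the history in an orthonormal system, and a measure $\omega(t)$ gives the weight of an input of age $t$. The measure is the designer's choice of how the model should forget.

Although this framework is very general, its list of time-invariant examples is short. The four methods in [1, Table 1] use only three measures: $e^{-t}$, the constant $1$, and a rectangular window. Orthogonality does not explain this, since every power law also has TOSSMs. However, S4's algorithm needs $A$ to be a normal matrix plus a correction of small rank, a property that has been verified one matrix at a time [2, Theorem 1]. We ask which measures are compatible with it.

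This work answers the question for all bounded nonincreasing measures, with no assumptions on smoothness, on the basis, or on the eigenvalues of $A$.

- **State norms.** At bounded rank, the state norm can be comparable to the $L^2(\omega)$ norm of the history exactly when $\omega$ is comparable to a rectangular window or a mixture of exponentials. Diagonal models already give all the mixtures, so the rectangular window is the only shape that a low-rank term adds (Theorem 2).
- **Orthogonal models.** If the state must also be a well-conditioned version of a complete orthogonal projection, only a single exponential remains (Theorem 3). Up to bounded factors and its timescale, the measure of S4 is forced by its matrix structure.
- **Exact rank.** In orthonormal coordinates, rank $r$ allows an exponential with $r-1$ jumps and nothing else (Theorem 4). This gives new HiPPO matrices and the sharp cost of following a power law. An exact power law needs rank proportional to the state size (Theorem 6).

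## 2 Background

### 2.1 State Space Models: Kernels and Measures

A state space model (**SSM**) is a pair $A\in\mathbb C^{N\times N}$, $B\in\mathbb C^N$. Its kernels $K_0,\dots,K_{N-1}$ are the entries of $K(t)=e^{tA}B$. We index histories by age, so that $u(t)$ is the input received $t$ time units ago. The current state is
$$Xu=\int_0^\infty K(t)u(t)\,dt .$$
A **family** is a sequence of SSMs $(A_N,B_N)$ whose sizes $N$ tend to infinity.

We write $\|u\|_v^2=\int|u|^2v$, and $f\asymp g$ if $C^{-1}g\le f\le Cg$ for some constant $C$. The space of smooth compactly supported functions on an open interval $I$ is $\mathcal D(I)$.

**Definition 1.** A **fading measure** is a nonincreasing, right-continuous function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)>0$. Its length is $T=\sup\{t:\omega(t)>0\}\le\infty$.

### 2.2 HiPPO: Orthogonality and Normalization

**Definition 2** (after [1, Definition 2]). An SSM is a **TOSSM** for $\omega$ if $K_n=p_n\omega$ with $p_0,\dots,p_{N-1}$ orthonormal in $L^2(\omega)$. A family of TOSSMs is **complete** if the projections onto $\operatorname{span}\{p_n\}$ converge strongly to the identity on $L^2(\omega)$.

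Completeness says that every history is reconstructed in the limit. On its own it is a mild requirement.

**Proposition 1.** Let $\omega$ be a fading measure with $\omega(t)\ge\epsilon e^{-ct}$ for some $\epsilon>0$ and $c\ge0$. Orthonormalizing the functions $e^{-(n+(c+1)/2)t}$, $0\le n<N$, in $L^2(1/\omega)$ gives the kernels of a complete family of TOSSMs for $\omega$.

For $\omega=e^{-t}$ this is HiPPO-LegS, the matrix used by S4.

Kernels are analytic, so a TOSSM of finite size requires $T=\infty$. The window methods LegT and FouT are orthogonal on their windows only in a limiting sense. To cover windows, and models that are not orthogonal at all, we also use a weak form of the normalization property in [1, Section 3.3].

**Definition 3.** A family **encodes** $\omega$ if there are $0<a\le b$ such that, for all $u\in\mathcal D(0,\infty)$,
$$a\|u\|_\omega\le\liminf_N\|X_Nu\|\le\limsup_N\|X_Nu\|\le b\|u\|_\omega .$$

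A complete family of TOSSMs encodes its measure with $a=b=1$, by Parseval's identity.

### 2.3 S4: Normal Plus Low-Rank Structure

**Definition 4.** The **NPLR rank** of $A$, and its version with condition number $\kappa\ge1$, are
$$\rho(A)=\min_{\Lambda\text{ normal}}\operatorname{rank}(A-\Lambda),\qquad \rho_\kappa(A)=\min_{\|S\|\|S^{-1}\|\le\kappa}\rho(SAS^{-1}).$$

Thus $\rho_1=\rho$. LegS has $\rho\le1$, and diagonal models such as S4D [5] have $\rho=0$. A bound on $\kappa$ is essential, since LegS itself is diagonalizable by an exponentially ill-conditioned matrix [2].

**Naming convention.** The *rank* of a family is $\sup_N\rho(A_N)$. A *complete family* always means a complete family of TOSSMs.

## 3 Structured HiPPO: A Classification of Measures

Section 3.1 classifies the measures that can be encoded at bounded rank. Section 3.2 adds orthogonality, and Section 3.3 treats power laws.

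The main technical result is Theorem 7 in Appendix B.2. It says that an NPLR model of differentiation on $L^2(v)$ allows $\log v$ only boundedly many disjoint high peaks above its chords. Such a peak carries approximate eigenfunctions of $d/dt$ at a whole interval of frequencies. Among many peaks there is one that the low-rank term barely sees, and these eigenfunctions then contradict Kolmogorov's inequality for the resolvent of the normal part.

### 3.1 State Norms: Windows and Mixtures

**Theorem 2.** A fading measure $\omega$ is encoded by a family of finite rank if and only if one of the following holds.

1. (*Window.*) $T<\infty$ and $\omega\asymp\mathbb 1_{[0,T)}$. The least possible rank is then $1$, attained by a rescaled HiPPO-FouT.
2. (*Mixture.*) $\omega\asymp\sum_j a_je^{-c_jt}$, for a finite or countable sum with $a_j>0$, $c_j\ge0$ and $\sum_j a_j<\infty$. Stable diagonal SSMs then suffice.

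Every positive log-convex fading measure falls in the second case (Lemma B.4), including all power laws. Gaussians, and all windows that taper to zero, fall in neither.

### 3.2 Why S4 Forgets Exponentially

The diagonal models in Theorem 2 store a separate copy of the history for each decay rate $c_j$. An orthogonal model has no such redundancy, and this makes it much more rigid.

**Theorem 3.** For a fading measure $\omega$, the following are equivalent.

1. For some $\kappa$, there is a complete family for $\omega$ with $\sup_N\rho_\kappa(A_N)<\infty$.
2. $\omega\asymp e^{-ct}$ for some $c\ge0$.
3. For some $\kappa$, there is a complete family for $\omega$ with $\rho_\kappa(A_N)\le1$ for all $N$.

Moreover, for no $\kappa$ does a complete family have $\rho_\kappa(A_N)=0$ for all $N$.

The reason is that a TOSSM represents differentiation twice: on histories in $L^2(\omega)$, and on kernels in $L^2(1/\omega)$. Hence both $\log\omega$ and $-\log\omega$ must be convex up to a bounded error.

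For $\kappa=1$ the classification is exact. A **staircase with $m$ steps** is a measure
$$\omega(t)=s_je^{-ct}\quad\text{for }t_j\le t<t_{j+1},$$
where $c\ge0$, $0=t_0<\dots<t_{m-1}<t_m=\infty$, and $s_0>\dots>s_{m-1}>0$. Let $d_0=1/s_0$, and for $j\ge1$ let $d_j>0$ be the jump of $1/\omega$ at $t_j$.

**Theorem 4.** A fading measure has a complete family of rank at most $r$ if and only if it is a staircase with at most $r$ steps. For a staircase with $m$ steps, the kernels of Proposition 1 give such a family with $r=m$:
$$(\textbf{HiPPO-Step})\qquad A_{nk}=-\begin{cases}\sum_{j<m}d_jK_n(t_j)K_k(t_j)&n>k\\ n+\frac{c+1}2&n=k\\ 0&n<k\end{cases}\qquad B_n=K_n(0).\tag{1}$$

This matrix has the form $\Lambda-PP^*$ used by S4, where $P$ has columns $\sqrt{d_j/2}\,K(t_j)$. Taking $m=c=s_0=1$ recovers LegS.

### 3.3 Power Laws: Horizons and State Sizes

Theorem 3 excludes power laws on an infinite horizon. On a finite horizon they have a moderate cost.

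**Corollary 5.** Fix $\alpha>0$ and $\gamma>1$, and consider the fading measures with
$$\omega(t)\le(1+t)^{-\alpha}\le\gamma\,\omega(t)\quad\text{on }[0,L].$$
Let $r_\kappa(L)$ be the least $r$ such that one of them has a complete family with $\rho_\kappa(A_N)\le r$. Then
$$r_1(L)=(1+o(1))\frac{\alpha\log L}{\log\gamma}\qquad(L\to\infty).$$
For all $\kappa\ge1$ and $L\ge2$, we also have $r_\kappa(L)\ge c_{\alpha,\gamma}\,\kappa^{-1}\sqrt{\log L/\log(2\kappa)}$, where $c_{\alpha,\gamma}>0$.

For example, HiPPO-Step with rank $8$ follows $(1+t)^{-1}$ within a factor of $4$ up to lag $16384$.

The tolerance $\gamma$ matters a great deal. The next result holds at every state size and does not assume completeness.

**Theorem 6.** Every TOSSM of size $N$ for $\omega(t)=(1+t)^{-\alpha}$, $\alpha>0$, satisfies
$$\rho(A)\ge\frac N{\lceil\alpha\rceil+2}-1 .$$
If $\alpha\le1$, then $\rho(A)=\lfloor N/2\rfloor$, which is the largest NPLR rank of any $N\times N$ matrix.

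### 3.4 Discussion

The table lists the least possible rank in each setting. A dash means that the measure has no TOSSM of finite size.

| Measure | Encoded (Thm. 2) | Complete, bounded $\kappa$ (Thm. 3) | Complete, $\kappa=1$ (Thm. 4) |
|---|---|---|---|
| $e^{-ct}$ (LegS, LagT) | 0 | 1 | 1 |
| Staircase with $m$ steps | 0 | 1 | $m$ |
| $1/\cosh t$ | 0 | 1 | $\infty$ |
| $(1+t)^{-\alpha}$, $e^{-\sqrt t}$ | 0 | $\infty$ | $\infty$ |
| $(1+t)e^{-t}$ | $\infty$ | $\infty$ | $\infty$ |
| $\mathbb 1_{[0,1)}$ (FouT) | 1 | – | – |
| $e^{-t^2}$, $\max(1-t,0)$ | $\infty$ | – | – |

**Scope.** These results describe how the *state* weights the past. They do not restrict the scalar convolution kernel $Ce^{tA}B$, which can approximate a Gaussian even when $A$ is diagonal.

**A remaining gap.** For fixed $\kappa>1$, Corollary 5 places $r_\kappa(L)$ between the orders $\sqrt{\log L}$ and $\log L$. We do not determine the true order.

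## 4 Summary: How Your HiPPO Forgets

- Up to bounded factors, NPLR models of bounded rank encode rectangular windows and mixtures of exponentials. These are the shapes supplied by FouT and by a bank of timescales.
- A complete, well-conditioned orthogonal model of bounded rank has essentially one exponential rate, and it cannot be diagonal.
- In an exactly orthogonal model, each additional unit of rank allows one jump in the measure. HiPPO-Step attains this bound.

## References

[1] A. Gu, I. Johnson, A. Timalsina, A. Rudra, C. Ré. How to train your HiPPO: State space models with generalized orthogonal basis projections. arXiv:2206.12037.

[2] A. Gu, K. Goel, C. Ré. Efficiently modeling long sequences with structured state spaces. arXiv:2111.00396.

[3] A. Gu, T. Dao, S. Ermon, A. Rudra, C. Ré. HiPPO: Recurrent memory with optimal polynomial projections. arXiv:2008.07669.

[4] A. Gu et al. Combining recurrent, convolutional, and continuous-time models with linear state-space layers. arXiv:2110.13985.

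[5] A. Gu, A. Gupta, K. Goel, C. Ré. On the parameterization and initialization of diagonal state space models. NeurIPS 2022.

[6] H. Babaei et al. SaFARi: State-space models for frame-agnostic representation. arXiv:2505.08977.

[7] M. Li, W. Lin, J. Yang, L. Li. FRACTAL: SSM with fractional recurrent architecture for computational temporal analysis of long sequences. arXiv:2605.08833.

[8] Z. Li, J. Han, W. E, Q. Li. On the curse of memory in recurrent neural networks. ICLR 2021.

[9] Y. Song. The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816.

[10] M. Embry, A. Lambert. Weighted translation semigroups. Rocky Mountain J. Math. 7 (1977).

[11] M. Embry, A. Lambert. Subnormal weighted translation semigroups. J. Funct. Anal. 24 (1977).

[12] G. P. Gehér. Bilateral weighted shift operators similar to normal operators. arXiv:1506.01806.

[13] G. Del Corso, F. Poloni, L. Robol, R. Vandebril. When is a matrix unitary or Hermitian plus low rank? arXiv:1811.05854.

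[14] A. Mullhaupt, K. Riedel. Banded matrix fraction representation of triangular input normal pairs. IEEE Trans. Automat. Control 46 (2001).

[15] P. Koosis. *Introduction to $H_p$ Spaces*. Cambridge University Press, 1998.

[16] D. Hyers, S. Ulam. Approximately convex functions. Proc. Amer. Math. Soc. 3 (1952).

[17] E. Abakumov, E. Doubtsov. Moduli of holomorphic functions and logarithmically convex radial weights. Bull. London Math. Soc. 47 (2015).

## A Related Work

**HiPPO and S4.** The original HiPPO matrices [3] have NPLR rank at most two [2]. Later constructions cover general orthogonal polynomials [4], time warpings [1], frames [6], and time-varying fractional measures [7]. These works derive matrices from a chosen basis and measure, whereas our lower bounds hold for all bases at once. The closest negative result in this line is [1, Proposition 3], which rules out the single diagonal matrix $\operatorname{diag}(-1,-2,\dots)$.

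**Long memory.** The curse of memory [8] and the sharp rates of Song [9] concern the number of states needed to approximate one slowly decaying kernel. Our obstructions concern the whole state, and they persist however many states are used.

**Weighted translations.** The closest mathematical predecessors are Embry and Lambert, who related hyponormality of a weighted translation semigroup to log-convexity of its weight [10], and subnormality to Laplace transforms [11]. This is the counterpart of the mixture case of Theorem 2 with rank zero and exact norms. Gehér [12] treats similarity of weighted shifts to normal operators. Our results allow a similarity together with a correction of any fixed rank and unrestricted norm.

**Tools.** Del Corso et al. [13] characterize Hermitian plus low-rank matrices, and the upper bound $\lfloor N/2\rfloor$ in Theorem 6 uses their pairing of eigenvalues. The one-step case of (1) is, up to a shift, the classical triangular input normal form [14]. Lemma B.1 is a form of Kolmogorov's inequality with its standard proof [15]. Lemma B.2 uses the approximate convexity argument of [16]. The choice of tangent lines in Lemma B.4 adapts an idea used for power series in [17].

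## B Proof Details

We prove Proposition 1 in Appendix B.1 and develop the general theory in Appendix B.2. Appendices B.3, B.4 and B.5 prove the results of Sections 3.1, 3.2 and 3.3.

### B.1 Proofs from Background

For a TOSSM, put $w=1/\omega$ and let $V_N\subset L^2(w)$ be the span of the kernels. Let $\Pi_N$ be the orthogonal projection onto $V_N$, and let $D_N$ be differentiation on $V_N$.

Multiplication by $\omega$ is unitary from $L^2(\omega)$ to $L^2(w)$. So the kernels are orthonormal in $L^2(w)$, and completeness means that $\Pi_N\to I$ strongly. Since $K'=A_NK$, the matrix of $D_N$ in this basis is $A_N^\top$. Transposition preserves $\rho$ and $\rho_\kappa$.

*Proof of Proposition 1.* The exponentials belong to $L^2(w)$ and span a space closed under differentiation. Gram–Schmidt therefore gives $K'=AK$, with $A$ real and lower triangular and $A_{nn}=-n-\frac{c+1}2$. Put $B=K(0)$.

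If $g$ is orthogonal to all the exponentials, then $\bar g\,w\,e^{-(c+1)t/2}$ is integrable and annihilates every polynomial in $e^{-t}$. By the Weierstrass theorem, $g=0$. ∎

### B.2 General Theory

Let $v$ be positive, monotone and right-continuous on $I=(0,T)$. In this subsection, $C$ denotes absolute constants.

**Definition 5.** The weight $v$ **has $(r,\kappa)$-models** if the following holds for every finite-dimensional $\mathcal U\subset\mathcal D(I)$, with $\mathcal U'=\{u':u\in\mathcal U\}$. There are a linear map $X$ from $\mathcal U+\mathcal U'$ into some $\mathbb C^N$, a normal matrix $\Lambda$, and a matrix $F$ of rank at most $r$, such that
$$\|u\|_v\le\|Xu\|\le\kappa\|u\|_v\quad(u\in\mathcal U+\mathcal U'),\qquad Xu'=(\Lambda+F)Xu\quad(u\in\mathcal U).$$

**Definition 6.** An **$H$-peak** is an interval $J=[t_-,t_+]\subset I$ whose endpoints are continuity points of $v$, such that for some real $x$ the function $v_x=e^{2xt}v$ satisfies $v_x(t_\pm)\le H^{-1}\sup_Jv_x$.

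In particular, an interval with such endpoints is an $H$-peak if $\log v$ exceeds its chord by $\log H$ somewhere in it.

**Theorem 7.** There is an absolute constant $C_0$ such that a weight with $(r,\kappa)$-models has at most $C_0\kappa^2r^2$ pairwise disjoint $C_0\kappa^2$-peaks.

Normality enters only through the following estimate.

**Lemma B.1.** Let $\Lambda$ be normal, $x$ real, and $\eta$ a vector. Put $\mathcal C[\xi](y)=\langle(\Lambda-x-iy)^{-1}\xi,\eta\rangle$. For any vectors $\xi_1,\dots,\xi_q$,
$$\int_{-1}^1\Big(\sum_j|\mathcal C[\xi_j](y)|^2\Big)^{1/3}dy\le C\Big(\|\eta\|^2\sum_j\|\xi_j\|^2\Big)^{1/3}.$$

*Proof.* First let $q=1$. The spectral theorem gives $\mathcal C[\xi](y)=\sum_kc_k/(\zeta_k-y)$ with $\sum_k|c_k|\le\|\xi\|\|\eta\|$. Split each $c_k$ into its positive and negative real and imaginary parts, and split the poles by half-plane. After conjugating if necessary, it suffices to treat a nonzero sum $G$ with $c_k\ge0$ and $\operatorname{Im}\zeta_k\le0$.

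In the upper half-plane, $-iG$ has positive real part. Hence $\operatorname{Re}(-iG)^{2/3}$ is a positive harmonic function that is at least $\frac12|G|^{2/3}$. It dominates the Poisson integral of its boundary values, so
$$\frac1{2\pi}\int_{\mathbb R}\frac{|G(y)|^{2/3}}{1+y^2}\,dy\le|G(i)|^{2/3}\le\Big(\sum_kc_k\Big)^{2/3}.$$

For general $q$, apply the case $q=1$ to $\sum_j\gamma_j\xi_j$, with independent standard complex Gaussians $\gamma_j$. Take expectations, using Jensen's inequality on the right. ∎

*Proof of Theorem 7.* Suppose that $v$ has $M\ge1$ disjoint $H$-peaks. For each peak $J$, with its own $x$, put $\mu=\sup_Jv_x$ and choose an interior continuity point $t_*$ with $v_x(t_*)>\mu/2$.

Replacing $v(t)$ by $v(ht)$ preserves the hypotheses and replaces each $x$ by $hx$. Taking $h$ small, we may assume for every peak that:

- $|x|\le1$;
- $v_x\le2\mu/H$ on $[t_-,t_-+1]\cup[t_+-1,t_+]$;
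- $v_x\ge\mu/4$ on $[t_*,t_*+1]\subset[t_-+1,t_+-1]$.

**Step 1: approximate eigenfunctions.** For each peak, choose a smooth $0\le\chi\le1$ supported in $J$, equal to $1$ on $[t_-+1,t_+-1]$, with $|\chi'|\le2$. Write $\chi'=\chi_-+\chi_+$ for the parts at the two ends.

Let $E_n$ be the degree-$n$ Taylor polynomial of $\exp$, evaluated at $iy(t-t_*)$. Define
$$u_y(t)=\mu^{-1/2}\chi(t)e^{xt}E_n,\qquad z=x+iy .$$
The truncation keeps all the $u_y$ in one finite-dimensional space. Differentiating gives
$$u_y'-zu_y=\phi_0(y)+\sum_\pm e^{iy(t_\pm-t_*)}\phi_\pm(y),\tag{2}$$
where
$$\phi_0(y)=iy\mu^{-1/2}\chi e^{xt}(E_{n-1}-E_n),\qquad \phi_\pm(y)=\mu^{-1/2}\chi_\pm e^{xt}e^{-iy(t_\pm-t_*)}E_n .$$

Define also
$$\ell(u)=\mu^{1/2}\int_{t_*}^{t_*+1}u(t)e^{-xt}\,dt,\qquad \langle u,f\rangle_*=\int(u\bar f+u'\bar f')\,v .$$
By Cauchy–Schwarz, $|\ell(u)|\le2\|u\|_v$. We claim that, for large $n$,
$$\|\phi_0(y)\|_v,\ \|\phi_\pm(y)\|_v\le CH^{-1/2}\qquad(y\in\mathbb C,\ |y|\le2),\tag{3}$$
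$$|\ell(u_y)|\ge\tfrac12\qquad(-1\le y\le1),\tag{4}$$
$$\int_{-1}^1|\langle u_y,f\rangle_*|^2\,dy\le C\int_J(|f|^2+|f'|^2)\,v\qquad(f\in\mathcal D(I)).\tag{5}$$

Both $E_n$ and its $t$-derivative converge uniformly for $t\in J$ and $|y|\le2$. So it suffices to check the claims, with some room, when $E_n$ is replaced by $e^{iy(t-t_*)}$. In that case $\phi_0=0$ and $\|\phi_\pm\|_v^2\le8e^4/H$, which gives (3). Next, $|\ell(u_y)|=|\int_0^1e^{iyt}dt|>0.9$, which gives (4). Finally,
$$\langle u_y,f\rangle_*=\int_Je^{iy(t-t_*)}(u_0\bar f+u_0'\bar f')v+iy\int_Je^{iy(t-t_*)}u_0\bar f'v .$$
Since $|u_0|^2v\le1$ and $|u_0'|^2v\le9$, Plancherel's theorem gives (5).

**Step 2: removing the low-rank term.** Fix such an $n$. Let $\mathcal U$ be spanned by the functions $\chi e^{xt}t^k$ and $\chi_\pm e^{xt}t^k$, for $0\le k\le n$, over all $M$ peaks. Take a model $(X,\Lambda,F)$ for $\mathcal U$.

The space $\mathcal U_0=\{u\in\mathcal U:FXu=0\}$ has codimension $q\le r$. Let $e_1,\dots,e_q$ be an orthonormal basis of its orthogonal complement in $(\mathcal U,\langle\cdot,\cdot\rangle_*)$. Because the peaks are disjoint, one of them satisfies
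$$\sum_j\int_J(|e_j|^2+|e_j'|^2)\,v\le r/M .$$
Fix this peak, and put $g_j(y)=\langle u_y,e_j\rangle_*$. By (5), the vector $g=(g_j)$ satisfies
$$\int_{-1}^1|g|^2\,dy\le Cr/M.\tag{6}$$
The function $\tilde u_y=u_y-\sum_jg_j(y)e_j$ lies in $\mathcal U_0$, so
$$(\Lambda-z)X\tilde u_y=X(\tilde u_y'-z\tilde u_y).\tag{7}$$

**Step 3: the resolvent.** Since $|\ell(u)|\le2\|Xu\|$, there is a vector $\eta$ with $\|\eta\|\le2$ and $\ell(u)=\langle Xu,\eta\rangle$ on $\mathcal U$. For all but finitely many $y$, we can invert $\Lambda-z$ in (7) and pair with $\eta$. This gives
$$\ell(u_y)=\mathcal C[X(u_y'-zu_y)](y)+\sum_jg_j(y)b_j(y),\tag{8}$$
where $b_j=\ell(e_j)-\mathcal C[Xe_j']+z\,\mathcal C[Xe_j]$. We integrate the square root of the modulus of each term over $[-1,1]$.

Each $\phi$ in (2) is an entire $\mathcal U$-valued function of $y$. By (3) and Cauchy's estimates, its $k$th Taylor coefficient has norm at most $C2^{-k}H^{-1/2}$. Apply Lemma B.1 and Hölder's inequality to each coefficient. Since the square root is subadditive,
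$$\int_{-1}^1\big|\mathcal C[X(u_y'-zu_y)](y)\big|^{1/2}dy\le C\sum_{k\ge0}\big(\kappa2^{-k}H^{-1/2}\big)^{1/2}\le C(\kappa^2/H)^{1/4}.$$

For the second term, $\|Xe_j\|$ and $\|Xe_j'\|$ are at most $\kappa$. Lemma B.1 therefore gives $\int_{-1}^1|b|^{2/3}\le C(\kappa^2r)^{1/3}$ for the vector $b=(b_j)$. By Hölder's inequality and (6),
$$\int_{-1}^1|g|^{1/2}|b|^{1/2}\le\Big(\int_{-1}^1|g|^2\Big)^{1/4}\Big(\int_{-1}^1|b|^{2/3}\Big)^{3/4}\le C(\kappa^2r^2/M)^{1/4}.$$

Now (4) and (8) imply
$$1\le C(\kappa^2/H)^{1/4}+C(\kappa^2r^2/M)^{1/4}.$$
For large $C_0$, this is impossible when $H=C_0\kappa^2$ and $M>C_0\kappa^2r^2$. ∎

**Lemma B.2.** If $v$ has $(r,\kappa)$-models and $0<v(0+)<\infty$, then $\log v$ differs from a convex function on $I$ by a bounded amount.

*Proof.* Put $H=C_0\kappa^2$. Some interval $(T_0,T)$ contains no $H$-peak, since otherwise we could successively choose infinitely many disjoint peaks.

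On $(T_0,T)$, the function $\log v$ exceeds each of its chords by at most $\log H$. This holds first for chords between continuity points, and then for all chords by right-continuity. The convex envelope $\psi$ of $\log v$ on $(T_0,T)$ is the pointwise infimum of these chords, so $\log v-\log H\le\psi\le\log v$ there.

Choose $T_1\in(T_0,T)$, and on $(0,T_1]$ replace $\psi$ by a supporting line at $T_1$. The result is convex on $I$, and both it and $\log v$ are bounded on $(0,T_1]$. ∎

### B.3 Windows and Mixtures

**Lemma B.3.** If a family of rank at most $r$ encodes $\omega$, then $\omega$ has $(r,2b/a)$-models on $(0,T)$.

*Proof.* Integration by parts gives $X_Nu'=-A_NX_Nu$. On the finite-dimensional space $\mathcal U+\mathcal U'$, the quadratic forms $\|X_Nu\|^2$ are bounded, so a subsequence converges. Its limit lies between $a^2\|u\|_\omega^2$ and $b^2\|u\|_\omega^2$. A scalar multiple of $X_N$, far along this subsequence, is the required model. ∎

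**Lemma B.4.** Let $\omega$ be a fading measure with $T=\infty$. If $\log\omega-\psi$ is bounded for some convex $\psi$, then $\omega$ is comparable to a mixture as in Theorem 2.

*Proof.* The function $\psi$ is bounded above, hence nonincreasing. After replacing it on $[0,1]$ by a supporting line at $1$, we may assume that it is Lipschitz.

We construct lines $\ell_j\le\psi$. Let $\ell_0$ be the tangent at $\sigma_0=\tau_0=0$. If $\psi-\ell_j\le1$ on $[\sigma_j,\infty)$, stop. Otherwise let $\sigma_{j+1}$ be the last point where $\psi-\ell_j=1$. Among the lines below $\psi$ that meet $\ell_j$ at $\sigma_{j+1}$, let $\ell_{j+1}$ have the largest slope. All slopes lie in $[\psi'(0),0]$.

If $\ell_j$ is not the last line, then $\psi-\ell_j$ grows at least linearly. For $j\ge1$, maximality of the slope then forces $\ell_j$ to touch $\psi$ at some $\tau_j\in(\sigma_j,\sigma_{j+1})$. The Lipschitz bound keeps the gaps $\sigma_{j+1}-\tau_j$ bounded below. By convexity, $\psi-\ell_j\le1$ on $[\sigma_j,\sigma_{j+1}]$. Hence $\sup_j\ell_j\ge\psi-1$ everywhere.

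Consider two consecutive lines, neither of them last. At $\sigma_{j+1}$ both lie at distance $1$ below $\psi$. By convexity, each lies at least $1$ below $\psi$ at the contact point of the other. Therefore
$$\ell_{j+1}-\ell_j\ge1\ \text{ on }[\tau_{j+1},\infty),\qquad \ell_j-\ell_{j+1}\ge1\ \text{ on }[0,\tau_j].$$
At a given $t$, the terms $e^{\ell_j(t)}$ with $\tau_j\le t$ are thus dominated by a geometric series with ratio $1/e$. The same holds for the terms with $\tau_j>t$. Including a possible last line, we get $e^{\psi-1}\le\sum_je^{\ell_j}\le5e^\psi$. ∎

We will also use the fact that every normal matrix $Q$ satisfies
$$\|Q\xi\|^2\le\|Q^*Q\xi\|\,\|\xi\|=\|Q^2\xi\|\,\|\xi\|.\tag{9}$$

*Proof of Theorem 2.* **Necessity.** By Lemmas B.3 and B.2, $\log\omega$ is within bounded distance of a convex function on $(0,T)$. If $T<\infty$, this function is bounded below, so $\omega\asymp\mathbb 1_{[0,T)}$. If $T=\infty$, apply Lemma B.4.

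**Mixtures.** For each integer $n$, take the diagonal SSM with one coordinate for each pair $j\le n$, $|k|\le n^2$. Give this coordinate the eigenvalue $-c_j/2-1/n+2\pi ik/n$ and the input weight $\sqrt{a_j/n}$.

Once $[0,n]$ contains the support of $u$, block $j$ of the state lists Fourier coefficients of $\sqrt{a_j}\,u(t)e^{-(c_j/2+1/n)t}$ on $[0,n]$. Its squared norm is at most $a_j\int|u|^2$. For fixed $j$, integration by parts shows that the omitted coefficients have total energy $O(1/n)$. By Parseval's identity and dominated convergence,
$$\|Xu\|^2\to\sum_ja_j\int|u|^2e^{-c_jt}.$$

**Windows.** Rescale time so that $T=1$. In complex Fourier coordinates, FouT is
$$A=\operatorname{diag}(2\pi ik)_{|k|\le n}-2\,\mathbf 1\mathbf 1^\top,\qquad B=2\cdot\mathbf 1 .$$
Here $\rho(A)\le1$ and $A+A^*=-BB^*$. An eigenvector with an imaginary eigenvalue would be orthogonal to $\mathbf 1$, and would then be a coordinate vector. This is impossible, so $A$ is stable.

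Drive the system with $f(s)=u(-s)$, and put $y=B^*x-f$. Then $(\|x\|^2)'=|f|^2-|y|^2$, so
$$\|Xu\|^2=\int_{-\infty}^0\big(|f|^2-|y|^2\big).$$
By the Sherman–Morrison formula, the transfer function from $f$ to $y$ is
$$\Theta_n(\zeta)=\frac{G_n(\zeta)-1}{G_n(\zeta)+1},\qquad G_n(\zeta)=\sum_{|k|\le n}\frac2{\zeta-2\pi ik}\longrightarrow\coth(\zeta/2).$$
On the imaginary axis, $|\Theta_n|=1$ and $\Theta_n(\zeta)\to e^{-\zeta}$ almost everywhere. Hence $y\to f(\cdot-1)$ in $L^2$, and $\|Xu\|^2\to\int_0^1|u|^2$.

Finally, suppose that a family of rank zero encodes the window. Take $0\ne u\in\mathcal D(0,\frac13)$, and apply (9) with $Q=e^{2A_N/3}$ and $\xi=X_Nu$. The vectors $Q\xi$ and $Q^2\xi$ are the states of $u(\cdot-\frac23)$ and $u(\cdot-\frac43)$. So the left side of (9) stays bounded below while the right side tends to zero, a contradiction. ∎

### B.4 Orthogonal Models

Norms and adjoints are now taken in $L^2(w)$. Since $w$ is nondecreasing, the shifts $f\mapsto f(\cdot+s)$, $s\ge0$, are contractions. For any $\beta>0$, the operator
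$$Rf(t)=\int_0^\infty e^{-\beta s}f(t+s)\,ds$$
is therefore bounded. It satisfies $(Rf)'=\beta Rf-f$, so it is injective. It preserves the shift-invariant space $V_N$, where it equals $(\beta-D_N)^{-1}$.

**Lemma B.5.** Consider a complete family, an integer $n\ge1$, and a smooth function $f$ on $[0,\infty)$ with bounded support. There are $f_N\in V_N$ such that $f_N^{(i)}\to f^{(i)}$ in $L^2(w)$ for $i\le n$, and pointwise for $i<n$.

*Proof.* Put $g=(\beta-\frac d{dt})^nf$, so that $f=R^ng$. Let $f_N=R^n\Pi_Ng$. Then
$$f_N^{(i)}=(\beta R-I)^iR^{n-i}\Pi_Ng\to f^{(i)}.$$
Pointwise convergence follows from $w\ge w(0)>0$ and the Sobolev inequality. ∎

**Lemma B.6.** If a complete family has $\rho_\kappa(A_N)\le r$, then $w$ has $(r,2\kappa)$-models on $(0,\infty)$.

*Proof.* Let $\mathcal U\subset\mathcal D(0,\infty)$ be finite-dimensional. It generates a finitely generated module over $\mathbb C[d/dt]$. This module is torsion-free, because a nonzero compactly supported function solves no nontrivial homogeneous ODE with constant coefficients. It is therefore free, with some basis $f_1,\dots,f_p$.

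Choose $n$ so that $\mathcal U$ lies in the span of the $f_j^{(i)}$ with $i<n$. The $f_j^{(i)}$ are linearly independent, so with Lemma B.5 we can define a linear map $Y_N$ by $Y_Nf_j^{(i)}=f_{j,N}^{(i)}$ for $i\le n$.

Then $Y_Nu'=D_NY_Nu$ on $\mathcal U$, and $Y_N$ tends to the identity on $\mathcal U+\mathcal U'$. For large $N$, compose $Y_N$ with the similarity that realizes $\rho_\kappa(D_N)$, and rescale. ∎

*Proof of Theorem 3.* (1)⇒(2). Let $S_N$ realize $\rho_\kappa(A_N)$, normalized by $\|S_N^{-1}\|=1$. The family $(S_NA_NS_N^{-1},S_NB_N)$ has finite rank and encodes $\omega$. By Lemmas B.2, B.3 and B.6, there are convex functions $\psi_1,\psi_2$ with
$$\log\omega=\psi_1+O(1)=-\psi_2+O(1).$$
For a large constant $C$, the concave function $-\psi_2-C$ lies below $\psi_1$. An affine function separates the two, and it is within bounded distance of $\log\omega$. Its slope is nonpositive because $\omega$ is bounded.

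(2)⇒(3). Let $(A,B)$ be LegS. By the identity shift of [1, Section 3.3], the SSMs $(A+\frac{1-c}2I,B)$ form a complete family of rank at most one for $e^{-ct}$. Their Gram matrices $G=\int KK^*/\omega$ have uniformly bounded condition numbers. Changing coordinates by $G^{-1/2}$ gives a complete family for $\omega$ with the required property.

(3)⇒(1) is immediate.

For the last claim, suppose that $\rho_\kappa(D_N)=0$ for all $N$. Applying (9) to the normal matrix similar to $e^{D_N}$ gives
$$\|f(\cdot+1)\|^2\le\kappa^2\|f\|\,\|f(\cdot+2)\|\qquad(f\in V_N).$$
By completeness, this extends to all of $L^2(w)$. It fails for $f=\mathbb 1_{[1,2]}$. ∎

The exact results use the following identity.

**Lemma B.7.** Consider a TOSSM of size $N$. Suppose that $\varphi=\log w$ is $C^2$ outside a finite set $Z\subset(0,\infty)$, with $\varphi'$ and $\varphi''$ bounded. If $f\in V_N$ vanishes on $Z\cup\{0\}$, then
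$$\|D_Nf\|^2-\|D_N^*f\|^2=\int\varphi''|f|^2w+\|(I-\Pi_N)(\varphi'f)\|^2.\tag{10}$$
If the right side is nonzero for all such $f\ne0$, then $N\le2\rho(A)+|Z|+1$.

*Proof.* We integrate by parts on each component of $(0,\infty)\setminus Z$. The finite boundary terms vanish by assumption, and those at infinity vanish by integrability. This gives $D_N^*f=-\Pi_N(f'+\varphi'f)$, and
$$\|f'+\varphi'f\|^2-\|f'\|^2=\int\varphi'\,(|f|^2w)'=-\int\varphi''|f|^2w .$$
Since $f'\in V_N$, (10) follows from Pythagoras' theorem.

If $D_N=\Lambda+F$ with $\Lambda$ normal, the left side of (10) vanishes on $\ker F\cap\ker F^*$. This space has codimension at most $2\operatorname{rank}F$, and counting dimensions gives the last claim. ∎

*Proof of Theorem 4.* **Sufficiency.** For any TOSSM of a staircase measure, integrating $(KK^*w)'$ over each step gives
$$A+A^*+cI=-\sum_{j<m}d_jK(t_j)K(t_j)^*.\tag{11}$$
So $A$ differs from the normal matrix $\frac12(A-A^*-cI)$ by a matrix of rank at most $m$. For the real lower triangular matrices of Proposition 1, identity (11) gives (1).

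**Necessity.** Take a complete family of rank at most $r$, and write $D_N=\Lambda_N+F_N$ with $\Lambda_N$ normal and $\operatorname{rank}F_N\le r$.

*Step 1: $\varphi=\log w$ is piecewise affine.* Choose $\beta>0$ outside the spectra of all the $\Lambda_N$. Then $R|_{V_N}$ differs from the normal operator $(\beta-\Lambda_N)^{-1}$ by rank at most $r$. Its self-commutator $\Pi_NR^*R\Pi_N-R\Pi_NR^*$ therefore has rank at most $4r$. The same holds for the strong limit $R^*R-RR^*$, so the kernel $\mathcal G$ of this limit has codimension at most $4r$.

Let $Z$ be the set of common zeros in $(0,\infty)$ of the continuous functions $RR^*g$, for $g\in\mathcal G$. We have
$$(RR^*g)(t)=\langle g,Rk_t\rangle,\qquad k_t(s)=\omega(s)e^{-\beta(s-t)}\mathbb 1_{s>t}.$$
The vectors $Rk_t$ are linearly independent, and they lie in $\mathcal G^\perp$ when $t\in Z$. Hence $|Z|\le4r$.

Fix $t>0$ outside $Z$, and choose $g\in\mathcal G$ so that $f=RR^*g$ is nonzero near $t$. Put $p=Rg$ and $q=R^*g$, so that $f=Rq=R^*p$. The adjoint is given by
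$$R^*g(s)=\omega(s)\int_0^se^{-\beta(s-\tau)}g(\tau)w(\tau)\,d\tau .$$
Thus $f$, $p$, $wf$ and $wq$ are locally absolutely continuous. Near $t$, so are $w$, $\varphi$ and $q$. Almost everywhere near $t$,
$$q=\beta f-f',\qquad p=f'+(\beta+\varphi')f,\qquad \beta p-p'=g=q'+(\beta+\varphi')q .$$
The first two equations show that $f'$ and $\varphi'$ are absolutely continuous near $t$. Substituting them into the third leaves $\varphi''f=0$. So $\varphi$ is affine on each component of $(0,\infty)\setminus Z$.

*Step 2: the slopes agree.* Suppose that $\varphi'$ takes two different values. The elements of $V_N$ are analytic, so $\varphi'f\notin V_N$ for every nonzero $f\in V_N$. The right side of (10) is then positive. Lemma B.7 gives $N\le6r+1$, which contradicts $N\to\infty$. Since $\omega$ is nonincreasing, it is therefore a staircase, say with $m$ steps.

*Step 3: $m\le r$.* Write $E=D_N+\frac c2=\Lambda+F$, with $\Lambda$ normal and $\operatorname{rank}F\le r$. By (11),
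$$2\operatorname{Re}\langle Ef,f\rangle=-\sum_{j<m}d_j|f(t_j)|^2\qquad(f\in V_N).\tag{12}$$
Hence $W=\ker(\Lambda+\Lambda^*)$ has codimension at most $m+2r$. By normality, $W$ is invariant under $\Lambda$.

Fix $n$, and suppose that $f\in W$ satisfies $FE^if=0$ for all $i<n$. Then $E^if=\Lambda^if\in W$ for $i\le n$. For $i<n$, the left side of (12) therefore vanishes at $E^if$. Since all $d_j>0$, it follows that $f^{(i)}(t_j)=0$ for all $i<n$ and $j<m$.

These $mn$ functionals thus vanish on a subspace of codimension at most $rn+m+2r$. By Lemma B.5, they are linearly independent on $V_N$ when $N$ is large. So $mn\le rn+m+2r$ for every $n$, which gives $m\le r$. ∎

### B.5 Power Laws

*Proof of Corollary 5.* On $[0,L]$, set $\omega(t)=\gamma^{-j-1}$ whenever $\gamma^{-j-1}<(1+t)^{-\alpha}\le\gamma^{-j}$, and keep $\omega$ constant after $L$. This is a staircase with $\lfloor\alpha\log(1+L)/\log\gamma\rfloor+1$ steps. Theorem 4 gives the upper bound on $r_1(L)$.

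Conversely, by Theorem 4, an admissible measure of rank $r$ is a staircase with at most $r$ steps and some rate $c$. On each step within $[0,L]$, the continuous function $\psi(t)=ct-\alpha\log(1+t)$ has oscillation at most $\log\gamma$. Its oscillation on $[0,L]$ is therefore at most $r\log\gamma$. With $\theta=1/\log L$,
$$r\log\gamma\ge(1-\theta)\psi(0)+\theta\psi(L)-\psi(\theta L)=\alpha\log(1+\theta L)-\alpha\theta\log(1+L).$$
The right side is $(1-o(1))\alpha\log L$.

For general $\kappa$, Lemma B.6 gives $(r,2\kappa)$-models for $w$. Let $q\ge3$, and consider an interval in $[0,L]$ on which $1+t$ runs from $s$ to $q^2s$. At $1+t=qs$, the function $\log w$ exceeds its chord by at least
$$\alpha\log q-\frac{2\alpha\log q}{q+1}-\log\gamma\ge\frac\alpha2\log q-\log\gamma .$$
This is larger than $\log(4C_0\kappa^2)$ for some $q$ with $\log q=O_{\alpha,\gamma}(\log2\kappa)$. After moving the endpoints slightly to continuity points, we obtain $\lfloor\log L/(3\log q)\rfloor$ disjoint $4C_0\kappa^2$-peaks. Theorem 7 bounds this number by $4C_0\kappa^2r^2$. Since $r\ge1$ by Theorem 3, the claim follows. ∎

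*Proof of Theorem 6.* Write $D_N=\Lambda+F$, with $\Lambda$ normal and $\operatorname{rank}F=r=\rho(A)$. Put $\Gamma=-(\Lambda+\Lambda^*)$, and define
$$W_j=\{f\in V_N: f^{(i)}(0)=0\text{ and }FD_N^if=0\text{ for all }i<j\}.$$
This space has codimension at most $j(r+1)$. The elements of $V_N$ are square-integrable exponential polynomials, so they decay exponentially. For $f\in W_j$, integration by parts and normality give
$$\int|f|^2w^{(j)}=(-1)^j\sum_{i=0}^j\binom ji\langle\Lambda^if,\Lambda^{j-i}f\rangle=\langle\Gamma^jf,f\rangle .$$

Here $w=(1+t)^\alpha$. Since $w'>0$, the operator $\Gamma$ has at least $N-(r+1)$ positive eigenvalues, and so does each of its powers. For $k=\lceil\alpha\rceil+1$ we have $w^{(k)}\le0$, so $\Gamma^k$ has at most $k(r+1)$ positive eigenvalues. Thus $N\le(k+1)(r+1)$, which is the first claim.

Now let $\alpha\le1$, and put $h=f/(1+t)$. The right side of (10) equals
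$$(\alpha^2-\alpha)\|h\|^2-\alpha^2\|\Pi_Nh\|^2 .$$
It is negative for $f\ne0$, because $\langle h,f\rangle>0$ forces $\Pi_Nh\ne0$. Lemma B.7 with $Z=\emptyset$ gives $N\le2r+1$, that is, $r\ge\lfloor N/2\rfloor$.

For the reverse inequality, let $A$ be any $N\times N$ matrix, and let $\lambda$ be a median eigenvalue of its Hermitian part. Pairing the eigenvalues above and below $\lambda$ gives
$$\tfrac12(A+A^*)-\lambda I=\sum_{j=1}^{\lfloor N/2\rfloor}(\xi_j\xi_j^*-\eta_j\eta_j^*),$$
where some of the vectors may be zero. The right side is the Hermitian part of $F=\sum_j(\xi_j+\eta_j)(\xi_j-\eta_j)^*$. So $A-F$ has Hermitian part $\lambda I$ and is normal. Hence $\rho(A)\le\lfloor N/2\rfloor$. ∎
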